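# Monotonic Pointwise Non-linearities Reach Maximal Rank via a Linear Tilt

Claude

*Autonomous unpublished manuscript*

## Abstract

The logit matrix of a linear output layer has low rank, which limits the distributions that a Softmax can produce from it. One remedy is to apply a non-linear function to every logit. Ganea, Gelly, Bécigneul and Severyn (2019) proved that increasing bijections can raise the rank as far as arbitrary functions can. This note gives a one-paragraph proof of their theorem: add a steep linear term to the given function and interpolate. The only fact about polynomial roots that it needs is that a non-zero polynomial in one variable has finitely many. The same argument yields an analytic function arbitrarily close to the identity. The note also gives a short proof of their result on pointwise squaring and corrects its smallest case.

## 1. Introduction

Neural language models usually obtain a distribution over a large vocabulary by passing a low dimensional vector through a linear layer and a Softmax. Yang et al. (2018) observed that the resulting matrix of log-probabilities has low rank, and called this the **Softmax bottleneck**. They addressed it by mixing several Softmaxes. Kanai et al. (2018) proposed Sigsoftmax, which amounts to applying one fixed non-linearity to each logit.

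Ganea et al. (2019) learn this non-linearity, and require it to be increasing so that the order of the logits is kept. Their main result (their Theorem 3) says that this requirement costs nothing in rank. Their proof, the only earlier one known to me, treats a minor as a polynomial with one variable for each distinct entry. A first lemma shows, by induction on the number of variables, that a polynomial vanishing on a product of infinite sets vanishes everywhere. A second lemma deduces by contradiction that the minor is non-zero somewhere in a box around the original entries. The box is chosen small enough to keep their order, and interpolation finishes the proof. This leaves two questions: i) is the multivariate argument needed? ii) can the increasing function be written directly in terms of the given one?

Both are answered by the **linear tilt** $f(x)+tx$, which combines two familiar devices. Adding a linear term to enforce monotonicity is classical, and is used in the monotonic networks of Kitouni et al. (2021). Restricting a determinant to a line of matrices is also classical; Damm and Dietrich (2023, Lemma 4.3) use it for pointwise powers. The choice of a non-zero minor and the final interpolation are kept from Ganea et al.

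The contributions are as follows:

- A proof of the full theorem of Ganea et al. with one scalar parameter, and with no auxiliary lemma, induction or multivariate polynomial (Theorem 1).
- A stronger conclusion from the same argument: the increasing function can be analytic and arbitrarily close to the identity (Theorem 2).
- A proof of their squaring theorem from one explicit matrix, for sizes $N\ge3$. The case $N=2$, which their statement includes, is false (Theorem 3).

## 2. Softmax Bottleneck and Matrix Rank

**Logit Matrix.** Take $M$ words and $N$ contexts, embedded as the rows of $\mathbf W\in\mathbb R^{M\times d}$ and $\mathbf H\in\mathbb R^{N\times d}$. The logit matrix $\mathbf A=\mathbf W\mathbf H^\top$ has rank at most $d$. With a pointwise function $f$, the model is

$$
Q(x_i\mid c_j)=\frac{\exp f(A_{ij})}{\sum_{s=1}^M\exp f(A_{sj})}.
$$

The denominator depends only on $j$. The matrix of log-probabilities therefore differs from $(f(A_{ij}))$ by a matrix of rank at most one, so the rank of $(f(A_{ij}))$ is the quantity to study.

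*Notations:* $f(\mathbf A)$ is the matrix with entries $f(A_{ij})$, $\mathbf A^{\odot2}$ is the matrix with entries $A_{ij}^2$, and $r(\cdot)$ is the rank.

## 3. Tilted Pointwise Functions

**Does monotonicity cost any rank?** It does not. The following statement makes no assumption on the rank of $\mathbf A$, on repetitions among its entries, or on the regularity of $f$.

**Theorem 1** (Ganea et al., 2019, Theorem 3). *Suppose that $\mathbf A\in\mathbb R^{M\times N}$ and $f:\mathbb R\to\mathbb R$ satisfy $r(f(\mathbf A))\ge K$. Then $r(g(\mathbf A))\ge K$ for some continuous, piecewise differentiable, strictly increasing bijection $g:\mathbb R\to\mathbb R$.*

The proof is given in Appendix A. For large $t$, the tilt $f(x)+tx$ is increasing on the finitely many entries of the matrix. Meanwhile, a minor that is non-zero at $t=0$ vanishes for only finitely many $t$. So every sufficiently large $t$ works.

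**How regular can the function be?** Dividing the tilt by $t$ does not change the rank, and turns it into a small perturbation of the identity. Appendix B uses this to prove the following.

**Theorem 2.** *Under the hypothesis of Theorem 1, and for any $0<\epsilon<1$, the function $g$ can be chosen real analytic, with*

$$
|g(x)-x|<\epsilon\quad\text{and}\quad|g'(x)-1|<\epsilon\qquad\text{for all }x\in\mathbb R .
$$

The largest attainable rank is thus reached by matrices arbitrarily close to $\mathbf A$. In particular, a gain in rank need not by itself give an appreciably better fit to the data.

**When is squaring enough?** Let $O^N_{N-1}$ be the submanifold of $\mathbb R^{N\times N}$ formed by the matrices of rank $N-1$, with its induced volume measure. Ganea et al. (2019, Theorem 6) state that pointwise squaring makes almost all of these matrices invertible whenever $N>1$. The correct range is $N\ge3$.

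**Theorem 3.** *If $N\ge3$, then $\mathbf A^{\odot2}$ is invertible for almost every $\mathbf A\in O^N_{N-1}$. If $N=2$, it is invertible for no such $\mathbf A$.*

The original argument discards the matrices with two proportional columns as a null set, but for $N=2$ these fill the whole manifold. The generic rank of all positive integer pointwise powers has since been determined by Damm and Dietrich (2023, Theorem 4.5), with another proof by Madden and Thrampoulidis (2023, Theorem 3.1). Theorem 3 is therefore not a new fact. Appendix C follows the standard approach, also used by the latter authors, of showing that a determinant is a non-zero polynomial. In this case one small example suffices.

## 4. Conclusion

On the entries of a fixed matrix, a steep enough linear term makes any function increasing without lowering the rank that it attains. This proves the theorem of Ganea et al. at full strength, and gives an analytic version with little extra work.

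## References

Damm, T. and Dietrich, N. Hadamard powers and kernel perceptrons. *Linear Algebra and its Applications*, 2023. arXiv:2207.08853.

Ganea, O.-E., Gelly, S., Bécigneul, G., and Severyn, A. Breaking the Softmax bottleneck via learnable monotonic pointwise non-linearities. *ICML*, 2019. arXiv:1902.08077.

Kanai, S., Fujiwara, Y., Yamanaka, Y., and Adachi, S. Sigsoftmax: Reanalysis of the Softmax bottleneck. *NeurIPS*, 2018. arXiv:1805.10829.

Kitouni, O., Nolte, N., and Williams, M. Robust and provably monotonic networks. arXiv:2112.00038, 2021.

Madden, L. and Thrampoulidis, C. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001, 2023.

Yang, Z., Dai, Z., Salakhutdinov, R., and Cohen, W. W. Breaking the Softmax bottleneck: A high-rank RNN language model. *ICLR*, 2018. arXiv:1711.03953.

## A. Proof of Theorem 1

*Proof.* Assume $K\ge1$, since otherwise $g(x)=x$ works. Choose a $K\times K$ submatrix $\mathbf B$ of $\mathbf A$ with $\det f(\mathbf B)\ne0$. For every sufficiently large real $t$:

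i) $\det(f(\mathbf B)+t\mathbf B)\ne0$, because this is a polynomial in $t$ that is non-zero at $t=0$;

ii) $f(a)+ta<f(b)+tb$ for all entries $a<b$ of $\mathbf B$, because there are finitely many such pairs and $t(b-a)\to\infty$ for each.

Fix such a $t$. Join the points $(b,\,f(b)+tb)$, for the distinct entries $b$ of $\mathbf B$, from left to right by segments, and continue with slope $1$ at both ends. This defines a continuous function $g:\mathbb R\to\mathbb R$ with finitely many linear pieces. By ii), all its slopes are positive, so it is a strictly increasing, piecewise differentiable bijection. By i), the submatrix $g(\mathbf B)=f(\mathbf B)+t\mathbf B$ of $g(\mathbf A)$ is invertible, so $r(g(\mathbf A))\ge K$. ∎

## B. Proof of Theorem 2

*Proof.* Again assume $K\ge1$, and take $\mathbf B$ as in Appendix A. By Lagrange interpolation, there is a polynomial $p$ with $p(b)=e^{b^2}f(b)$ at every entry $b$ of $\mathbf B$. The analytic function $h(x)=p(x)e^{-x^2}$ then satisfies $h(\mathbf B)=f(\mathbf B)$. Both $h$ and $h'$ are polynomials times $e^{-x^2}$, so $|h|,|h'|\le C$ on $\mathbb R$ for some $C>0$.

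By i) of Appendix A, there is $t>C/\epsilon$ with $\det(f(\mathbf B)+t\mathbf B)\ne0$. Set

$$
g(x)=x+\frac{h(x)}{t}.
$$

Both claimed bounds hold because $C/t<\epsilon$. In particular $g'>1-\epsilon>0$, so $g$ is a strictly increasing bijection of $\mathbb R$. Finally, $g(\mathbf B)=t^{-1}(f(\mathbf B)+t\mathbf B)$ is invertible, so $r(g(\mathbf A))\ge K$. ∎

## C. Proof of Theorem 3

*Proof.* If $N=2$, then $A_{ij}=u_iv_j$ for some vectors $\mathbf u,\mathbf v$. Hence $\mathbf A^{\odot2}=(u_i^2v_j^2)$ has rank one.

Now let $n=N-1\ge2$. Every matrix in $O^N_{N-1}$ has $n$ independent columns. There are finitely many column permutations, and they preserve both the volume and the rank of $\mathbf A^{\odot2}$. It therefore suffices to treat the open subset $U\subset O^N_{N-1}$ on which the first $n$ columns are independent. This set is parametrized by

$$
\Phi(\mathbf X,\boldsymbol\gamma)=[\,\mathbf X\mid\mathbf X\boldsymbol\gamma\,],\qquad \mathbf X\in\mathbb R^{N\times n},\quad r(\mathbf X)=n,\quad\boldsymbol\gamma\in\mathbb R^n .
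$$

The inverse map $[\,\mathbf X\mid\mathbf y\,]\mapsto(\mathbf X,(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\mathbf y)$ is smooth. So $\Phi$ is a diffeomorphism from an open subset of $\mathbb R^{N^2-1}$ onto $U$, and it sends Lebesgue null sets to sets of volume zero.

The function $q(\mathbf X,\boldsymbol\gamma)=\det\big(\Phi(\mathbf X,\boldsymbol\gamma)^{\odot2}\big)$ is a polynomial. Let $\mathbf e\in\mathbb R^n$ be the all-ones vector. Take $\boldsymbol\gamma=\mathbf e$, and let $\mathbf X$ be $\mathbf I_n$ with the row $\mathbf e^\top$ appended. Then

$$
\Phi(\mathbf X,\boldsymbol\gamma)=\begin{bmatrix}\mathbf I_n&\mathbf e\\ \mathbf e^\top&n\end{bmatrix},
\qquad
q(\mathbf X,\boldsymbol\gamma)=\det\begin{bmatrix}\mathbf I_n&\mathbf e\\ \mathbf e^\top&n^2\end{bmatrix}=n^2-n\ne0 .
$$

Thus $q$ is not the zero polynomial. The zero set of a non-zero real polynomial has Lebesgue measure zero, so $\mathbf A^{\odot2}$ is invertible for almost every $\mathbf A\in U$. ∎
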